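# Thompson Sampling with Factorized Posteriors: The Optimal Regret Is $T^{d/(d+1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale implementations of Thompson sampling often replace the posterior by a distribution under which the parameters, or blocks of parameters, are independent. We determine what this costs in $d$-dimensional linear bandits. However its variances are chosen, a fully factorized sampler centered at the posterior mean has worst-case regret $\Omega(T^{d/(d+1)})$, and a suitable choice attains this rate up to logarithms. With $2\le m<d$ independent blocks the optimal rate is $T^{(m+1)/(m+2)}$. For the diagonal Gaussian that minimizes an $\alpha$-divergence we find two exact thresholds. Over-exploration can cause linear regret if and only if $\alpha>1/d$, and under-exploration can do so if and only if $\alpha\le 1-1/d$.

## 1 Introduction

In the stochastic linear bandit problem, a learner repeatedly picks a feature vector and receives a noisy reward that is linear in an unknown parameter. Thompson sampling draws a parameter from the posterior and acts greedily for it. Its Bayesian regret is $\tilde O(d\sqrt T)$ (Russo & Van Roy, 2014). With an inflated covariance its frequentist regret is $\tilde O(d^{3/2}\sqrt T)$ (Agrawal & Goyal, 2013).

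This paper concerns Thompson sampling with a *factorized* posterior. Independent Gaussians on the weights are used in online advertising (Chapelle & Li, 2011) and in Bayesian neural networks (Blundell et al., 2015). Lu & Van Roy (2017) list the analysis of such approximations as open, and Riquelme et al. (2018) compare two diagonal approximations experimentally. The $\sqrt T$ guarantees proved since then for linear bandits need the approximation to retain the correlations of the posterior. To our knowledge it has remained open whether a factorized sampler, suitably tuned, can have $\sqrt T$ regret.

Our starting point is an idea of Phan, Abbasi-Yadkori & Domke (2019), who study $k$-armed bandits with an adversarial inference error of bounded $\alpha$-divergence. They separate over-exploration from under-exploration, and they make an error permanent by arranging that the inferior arm says nothing about which arm is best. We use the same separation and the same device. Here the error is forced by the geometry of product distributions, and its size is unbounded. We obtain the following results.

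- **Factorization makes the regret exponent grow with the number of factors.** For $m\ge2$ independent blocks, let $n=\min\{d,m+1\}$. Every rule for choosing the variances has worst-case regret $\Omega(T^{n/(n+1)})$, both frequentist and Bayesian (Theorem 1, Corollary 1). An explicit rule has regret $\tilde O(T^{n/(n+1)})$ (Theorem 2).

- **No $\alpha$-divergence gives a safe diagonal approximation.** The minimizer can lose linearly through over-exploration exactly when $\alpha>1/d$ (Theorem 3), and through under-exploration exactly when $\alpha\le1-1/d$ (Theorem 4). Every $\alpha$ therefore fails on a problem with two actions (Corollary 2). Uniform forced exploration repairs the algorithm exactly when $\alpha\le1/d$ (Theorem 5).

## 2 Background and Notations

### 2.1 The Linear Bandit Problem

Let $d\ge2$. We write $|x|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The action sets $\mathcal A_1,\mathcal A_2,\dots$ are nonempty compact subsets of the unit ball, fixed in advance. In round $t$ the learner plays $A_t\in\mathcal A_t$ and observes $Y_t$, which is $\langle A_t,\theta^*\rangle$ plus independent $N(0,1)$ noise. With $f_t(\theta)=\max_{a\in\mathcal A_t}\langle a,\theta\rangle$, the frequentist regret is
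$$\mathrm{Regret}(T,\theta^*)=\mathbb E\sum_{t=1}^T\big(f_t(\theta^*)-\langle A_t,\theta^*\rangle\big).$$

The prior is $N(\mu_1,\Sigma_1)$, where $|\mu_1|\le1$ and $0\prec\Sigma_1\preceq I$. The posterior in round $t$ is $\Pi_t=N(\mu_t,\Sigma_t)$, with
$$\Sigma_t^{-1}=\Sigma_1^{-1}+\sum_{s<t}A_sA_s^\top,\qquad \mu_t=\Sigma_t\Big(\Sigma_1^{-1}\mu_1+\sum_{s<t}A_sY_s\Big).$$
Averaging the regret over the prior gives the Bayesian regret. It is the sum of two nonnegative terms:
$$\mathrm{BayesRegret}(T)=\underbrace{\sum_{t\le T}\mathbb E\big[f_t(\theta^*)-f_t(\mu_t)\big]}_{\mathrm{Under}(T)}+\underbrace{\sum_{t\le T}\mathbb E\big[f_t(\mu_t)-\langle A_t,\mu_t\rangle\big]}_{\mathrm{Over}(T)}.$$
The first is the loss from what has not been learned. The second is the loss from departing from the action that currently looks best.

The symbols $\mathbb P_t,\mathbb E_t$ condition on the rounds before $t$. Constants $c,C>0$ may change from line to line. They depend only on $d$ and, where these appear, on the parameters $\alpha,\lambda$ introduced below. The notation $\tilde O$ also hides powers of $\log T$.

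### 2.2 Thompson Sampling with a Factorized Posterior

Fix a partition of the $d$ coordinates into $m$ blocks. The case $m=d$ is the mean-field, or diagonal, approximation. In round $t$, a *variance rule* selects a positive semidefinite matrix $D_t$ that is block diagonal for the partition. The learner then draws
$$\hat\theta_t\sim N(\mu_t,D_t)\qquad\text{and plays}\qquad A_t\in\arg\max_{a\in\mathcal A_t}\langle a,\hat\theta_t\rangle,$$
with a fixed measurable way of breaking ties.

A rule may depend on the history, the prior, the action sets, the horizon and independent randomness. This covers the diagonal Laplace and variational approximations of $\Pi_t$, with any schedule of inflation or tempering. Some restriction on the center is needed, because a point mass is factorized and could be placed at an optimistic parameter.

### 2.3 The Alpha Divergence

For densities $p$ and $q$, let
$$D_\alpha(P,Q)=\frac{1-\int p^\alpha q^{1-\alpha}}{\alpha(1-\alpha)},$$
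with the limits $\mathrm{KL}(Q,P)$ at $\alpha=0$ and $\mathrm{KL}(P,Q)$ at $\alpha=1$.

Among Gaussians $Q$ with diagonal covariance, a minimizer of $D_\alpha(\Pi_t,Q)$ has the form $N(\mu_t,\Psi_t)$ (Appendix C). For a constant $\lambda>0$, we call $D_t=\lambda\Psi_t$ the *$\alpha$-rule*. The choice $\alpha=0$ is mean-field variational inference, and $\alpha=1$ matches the marginal variances. These are the PrecisionDiag and Diag methods of Riquelme et al. (2018).

### 2.4 Problem Statement

**Problem Statement.** Given a partition into $m\ge2$ blocks, what is the smallest worst-case regret that a variance rule can have? How do the $\alpha$-rules compare with it?

## 3 Motivating Example

**Example.** Let $d=2$, $u=(1,1)/\sqrt2$ and $q=(1,-1)/\sqrt2$. Start from a prior with identity covariance and play multiples of $q$ for a long time. The posterior then has variance $1$ along $u$ and a small variance $s$ along $q$.

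Every diagonal matrix gives $u$ and $q$ the same variance. For $\alpha=0,\frac12,1$ the minimizer uses the harmonic, geometric and arithmetic means
$$\frac{2s}{1+s},\qquad\sqrt s,\qquad\frac{1+s}2.$$
The first two vanish with $s$, so the sampler stops exploring $u$ without having learned anything about it. The third stays large, so the sampler keeps making mistakes along the well-known direction $q$.

Tuning the variances does not remove the difficulty. Suppose that the only action that reveals $\langle\theta^*,u\rangle$ is selected when both coordinates of the sample are positive and agree to relative precision $\epsilon$. If $s\ll\epsilon^2$ and the mean is $-u$, the posterior gives this event constant probability. Two independent Gaussians with negative means give it probability $O(\epsilon)$, whatever their variances. With $m$ independent blocks the probability becomes $O(\epsilon^{m-1})$.

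## 4 Regret Analysis When the Variances Are Arbitrary

In this section $2\le m\le d$ and $n=\min\{d,m+1\}$. We first show that the obstruction in the example applies to every rule.

**Theorem 1 (Frequentist Regret).** *Let the prior be $N(0,I)$. For every sufficiently large $T$ there are a set $\mathcal A$ of at most $2m^2$ actions and a parameter with $|\theta^*|\le1$ such that, when $\mathcal A_t=\mathcal A$ for all $t$, every variance rule satisfies*
$$\mathrm{Regret}(T,\theta^*)\ge c\,T^{n/(n+1)}.$$

The optimal action in the construction is a vector $\epsilon u$ of length $\epsilon$. All other actions are orthogonal to $u$, so they leave the posterior of $\langle\theta^*,u\rangle$ unchanged. With constant probability the learner forms a poor estimate of this quantity and needs about $\epsilon^{-2}$ further plays of $\epsilon u$ to correct it. Each play takes about $\epsilon^{-(m-1)}$ attempts. A failed attempt costs about $\epsilon$ when $m=d$. When $m<d$, a spare coordinate lets us raise its cost to a constant.

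The same action set gives a Bayesian bound under a correlated prior.

**Corollary 1 (Bayesian Regret).** *For every sufficiently large $T$ there are a fixed set of at most $2m^2$ actions and a prior $N(0,\Sigma_1)$, with $0\prec\Sigma_1\preceq I$, such that every variance rule satisfies $\mathrm{BayesRegret}(T)\ge c\,T^{n/(n+1)}$.*

Both bounds extend to non-Gaussian samplers with independent blocks and symmetric unimodal marginals. They also tolerate a bounded error in the center (Appendix A.4).

### 4.1 An Algorithm with Matching Regret

The exponent is attained by a rule that is greedy in some rounds and draws a wide sample in the others. The probability of a wide sample is set so that its expected cost stays within a fixed budget.

**Theorem 2 (Bayesian and Frequentist Regret).** *Let $T\ge2$. There is a variance rule such that, for every prior, every sequence of action sets, and every $\theta^*$ with $\|\theta^*-\mu_1\|_{\Sigma_1^{-1}}\le\sqrt d+2\sqrt{\log T}$,*
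$$\mathrm{Regret}(T,\theta^*)\le C\,T^{n/(n+1)}\log^{3/2}T.$$
*The same bound holds for $\mathrm{BayesRegret}(T)$.*

Together with the known rate for $m=1$, this gives the optimal regret for every partition, up to logarithms and factors depending on $d$.

| Sampling covariance | Optimal regret |
|---|---|
| Full ($m=1$) | $T^{1/2}$ |
| Block diagonal ($2\le m<d$) | $T^{(m+1)/(m+2)}$ |
| Diagonal ($m=d$) | $T^{d/(d+1)}$ |

For $d\ge3$, a single split of the parameters into two independent groups already raises the exponent from $1/2$ to $3/4$.

## 5 Regret Analysis When the Variances Minimize an $\alpha$-Divergence

We now take $m=d$ and study the $\alpha$-rule, for any real $\alpha$ and any $\lambda>0$. Let $u=(1,\dots,1)/\sqrt d$. Each part of the Bayesian regret has its own threshold.

**Theorem 3 (Over-exploration).**

1. *If $\alpha>1/d$, then $\mathrm{Over}(T)=\Omega(T)$ for the prior $N(0,I)$ and the action set $\{u,-u\}$.*
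2. *For every prior and all action sets, $\mathrm{Over}(T)=\tilde O(\sqrt T)$ if $\alpha<1/d$, and $\mathrm{Over}(T)=\tilde O(T^{3/4})$ if $\alpha=1/d$.*

In the first statement the actions do not span $\mathbb R^d$, as happens whenever features are collinear. The uncertainty in the unobserved directions is irrelevant to the rewards, but the approximation spreads it to the direction that matters.

**Theorem 4 (Under-exploration).**

1. *Let $\alpha\le1-1/d$ and let $q_1,q_2,\dots$ cycle through an orthonormal basis of $u^\perp$. Take the prior $N(-u,I)$ and $\mathcal A_t=\{q_t/\sqrt2,\ (q_t+u)/\sqrt2\}$. With positive probability the second action is never played, and $\mathrm{Under}(T)=\Omega(T)$.*
2. *If $\alpha>1-1/d$, then $\mathrm{Under}(T)=o(T)$ for every prior and all action sets.*

In the first statement, the mean of the first action and the gap between the two actions are independent under the prior. This is the condition in Theorem 2 of Phan et al. (2019). Their thresholds for adversarial errors are $0$ and $1$, which are the limits of ours as $d\to\infty$.

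The two failure ranges cover the real line.

**Corollary 2 (Bayesian Regret).** *For all $d\ge2$, $\alpha\in\mathbb R$ and $\lambda>0$, there are a fixed pair of actions and a prior with identity covariance for which the $\alpha$-rule has linear Bayesian regret.*

### 5.1 Algorithms with Sub-linear Regret for $\alpha\le1/d$

Phan et al. (2019) show that forced exploration repairs a bounded divergence error when $\alpha\le0$. The error of a diagonal approximation need not stay bounded, but the remedy still works, and we can identify its exact range.

**Theorem 5 (Bayesian Regret).** *Suppose each action set has at most $L$ elements. In each round, play a uniformly random action with probability $p$, and otherwise use the $\alpha$-rule.*

1. *With $p=T^{-1/3}/2$, the Bayesian regret is $\tilde O(\sqrt L\,T^{2/3})$ if $\alpha<1/d$, and $\tilde O(\sqrt L\,T^{2/3}+T^{3/4})$ if $\alpha=1/d$.*
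2. *If $\alpha>1/d$, the Bayesian regret on the instance of Theorem 3 is $\Omega(T)$, uniformly in $p$.*

Forced exploration selects actions directly, without going through a factorized sample. This is why it can beat the lower bound of Corollary 1.

## 6 Related Work

The closest theoretical work is Phan et al. (2019). Their harmful approximations are built by reweighting the posterior, and they treat mean-field inference only in a simulation of a $k$-armed bandit. Huang et al. (2023) and Huang, Lam & Zhang (2024) obtain positive results when two $\alpha$-divergences stay bounded. Qin et al. (2022) bound the regret through the Hellinger error of the action distribution. These results take the accuracy of inference as an input, whereas we fix the approximating family and ask what it can achieve.

Regret guarantees are known for Langevin sampling (Mazumdar et al., 2020), variational inference with a full covariance (Clavier et al., 2024), and ensemble sampling (Janz et al., 2026). None of these imposes independence between correlated parameters. Hamidi & Bayati (2020) and Zhang & Combes (2021) show that particular versions of Thompson sampling behave badly in high dimension. Theorem 1 changes the exponent of $T$ in every fixed dimension, and does so for all variance rules at once.

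Riquelme et al. (2018) observe that Diag over-explores, while PrecisionDiag performs well in their linear experiments. Theorem 3 proves this difference in over-exploration. Theorem 4 shows that PrecisionDiag can nevertheless have linear regret.

Minka (2005) describes how $\alpha$ governs the spread of an approximation. Margossian et al. (2024) study the optimality equations for factorized Gaussians and order the resulting variances. Equation (6) and Lemma 6(a) below belong to that line of work.

The proof of Theorem 2 weighs the cost of exploration against the information it brings, in the manner of information-directed sampling (Russo & Van Roy, 2018) and its version for general exponents (Lattimore & György, 2021).

## 7 Conclusion

We found the optimal regret exponent of Thompson sampling with a factorized posterior, for every block structure. It exceeds $1/2$ as soon as there are two blocks and tends to $1$ as their number grows. Choosing a diagonal covariance by minimizing an $\alpha$-divergence is worse still, since every $\alpha$ can give linear regret.

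The upper and lower bounds differ by a factor $\log^{3/2}T$, and we did not optimize the dependence on $d$. The results concern Gaussian linear models, where factorization can be isolated from other errors. Nonlinear models and recursively approximated posteriors are not covered.

## A Proof of Theorem 1 and Corollary 1

Renumber the coordinates so that $1,\dots,m$ lie in different blocks. If $m<d$, arrange also that coordinate $m+1$ lies in the block of coordinate $1$. Let $e_1,\dots,e_d$ be the standard basis, and set
$$\bar e=\frac1{\sqrt m}\sum_{i\le m}e_i,\qquad b_{ij}=\frac{e_i-e_j}4\quad(i\ne j,\ i,j\le m),\qquad\kappa=\frac1{12\sqrt m}.$$
Let $\epsilon>0$ be small enough that $\eta:=24\sqrt m\,\epsilon\le1/2$. The instance has two forms.

- If $m=d$, put $u=\bar e$ and $\mathcal A=\{\epsilon u\}\cup\{b_{ij}\}$. Let $P=uu^\top$.
- If $m<d$, put $u=(\bar e-e_{m+1})/\sqrt2$, $v=(\bar e+e_{m+1})/\sqrt2$ and $\mathcal A=\{\epsilon u\}\cup\{b_{ij}\}\cup\{2b_{ij}-\kappa v\}$. We call the last group of actions *costly*. Let $P=uu^\top+vv^\top$.

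Every action other than $\epsilon u$ is orthogonal to $u$ and does not depend on $\epsilon$. Also $Pb_{ij}=0$. The prior is $N(0,\ P+\sigma^2(I-P))$ with $\sigma\in(0,1]$.

Let $\Theta$ be the set of $\theta$ such that $\langle\theta,u\rangle\in[\frac12,\frac35]$, $|(I-P)\theta|\le\epsilon/4$ and, if $m<d$, $\langle\theta,v\rangle\in[\frac12,\frac35]$. It lies in the unit ball. For $\theta^*\in\Theta$, the action $\epsilon u$ has mean at least $\epsilon/2$. Every other action has regret at least $\epsilon/4$, and every costly action has regret at least $\kappa/2$.

Call round $t$ *pessimistic* if the first $m$ coordinates of $\mu_t$ are negative. Let $N$ be the number of plays of $\epsilon u$ up to time $T$, and let $N'$ be the number of these that occur in pessimistic rounds. Put $\ell=\lceil\epsilon^{-2}\rceil$.

The argument has three steps.

- Lemma 1 shows that $\epsilon u$ is rarely played in a pessimistic round.
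- Lemma 2 shows that, with constant probability, frequent play of $\epsilon u$ requires many plays in pessimistic rounds.
- Lemma 3 combines the two into a regret bound.

**Lemma 1.** *In a pessimistic round, $\mathbb P_t(A_t=\epsilon u)\le(2\eta)^{m-1}$. If $m<d$, then also*
$$\mathbb P_t(A_t=\epsilon u)\le2(2\eta)^{m-1}\,\mathbb P_t(A_t\text{ is costly}).$$

**Lemma 2.** *There is $p_0>0$, depending only on $d$, such that for every $\sigma$, every $\theta^*\in\Theta$ and every rule,*
$$\mathbb P(N<2\ell\ \text{ or }\ N'\ge\ell)\ge p_0.$$

**Lemma 3.** *For large $T$ there is a choice of $\epsilon$ such that $\mathrm{Regret}(T,\theta^*)\ge cT^{n/(n+1)}$ for every $\sigma$, every $\theta^*\in\Theta$ and every rule.*

Theorem 1 is Lemma 3 with $\sigma=1$. For Corollary 1 take $\sigma=\epsilon/(8\sqrt d)$. Markov's inequality gives $|(I-P)\theta^*|\le\epsilon/4$ with prior probability at least $3/4$, independently of $P\theta^*$. So $\Theta$ has prior probability bounded below by a constant. The regret is nonnegative outside $\Theta$, and the corollary follows.

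### A.1 Proof of Lemma 1

Both inequalities are preserved by averaging, so we may condition on $D_t$. Let $X_1,\dots,X_m$ be the first $m$ coordinates of $\hat\theta_t$. They are independent Gaussians, possibly degenerate, with negative means. Write $\bar X$ for their average, $\rho=\max_iX_i-\min_iX_i$, and $U=\langle\hat\theta_t,u\rangle$. If $m<d$, write $V=\langle\hat\theta_t,v\rangle$ and let $Z$ be coordinate $m+1$.

Under $\hat\theta_t$, the best $b_{ij}$ has value $\rho/4$ and the best costly action has value $\rho/2-\kappa V$.

Suppose that $\epsilon u$ is a maximizer. Then $\epsilon U\ge\rho/4\ge0$. We claim that $U\le3\sqrt m\bar X$. If $m=d$, then $U=\sqrt m\bar X$ and the claim holds. If $m<d$, comparison with the costly actions gives $V\ge-\epsilon U/\kappa\ge-U/2$, so
$$\sqrt m\bar X=\frac{U+V}{\sqrt2}\ge\frac U3.$$
In both cases $\rho\le4\epsilon U\le\eta\bar X/2$. It follows that $X_1\ge\bar X/2\ge0$ and
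$$|X_i-X_1|\le\eta X_1\qquad(i=2,\dots,m).\tag{1}$$
If $m<d$, then $U\ge0$ also gives $Z\le\sqrt m\bar X\le2\sqrt mX_1$.

Define $\mathcal B=\{X_1>0\}$ if $m=d$, and $\mathcal B=\{X_1>0,\ Z\le2\sqrt mX_1\}$ if $m<d$. This event depends only on the block of coordinate $1$. Since $X_1=0$ has probability zero, a play of $\epsilon u$ almost surely implies $\mathcal B$ and (1).

On $(0,\infty)$, each $X_i$ has a nonincreasing density of total mass at most $1/2$. Its value at $y$ is therefore at most $1/(2y)$. Hence for $x>0$,
$$\mathbb P_t(|X_i-x|\le\eta x)\le\frac{2\eta x}{2(1-\eta)x}\le2\eta.$$
Independence of the blocks gives $\mathbb P_t(A_t=\epsilon u)\le(2\eta)^{m-1}\mathbb P_t(\mathcal B)$. This proves the first inequality.

Now let $m<d$ and consider the event $\mathcal B\cap\{X_2\le0\}$, whose probability is at least $\mathbb P_t(\mathcal B)/2$. On this event (1) fails, so $\epsilon u$ is not a maximizer. Moreover $\rho\ge\max_iX_i>0$, and so
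$$V=\frac{\sqrt m\bar X+Z}{\sqrt2}<3\sqrt m\,\rho.$$
Thus $\rho/2-\kappa V>\rho/4$, and the action played is costly. This proves the second inequality. ∎

### A.2 Proof of Lemma 2

Give each action its own i.i.d. noise sequence, whose $j$th term is used on its $j$th play.

The vector $u$ is an eigenvector of $\Sigma_1$ with eigenvalue $1$, and each action is parallel or orthogonal to $u$. After $j$ plays of $\epsilon u$ we therefore have
$$\mu_t=s_ju+\mu_t^\perp,\qquad s_j=\frac{j\epsilon^2\langle\theta^*,u\rangle+\epsilon W_j}{1+j\epsilon^2},$$
where $\mu_t^\perp\in u^\perp$ and $W_j$ is the sum of the first $j$ noise terms of $\epsilon u$.

*The orthogonal part.* The vector $\mu_t^\perp$ is the weighted least-squares solution $\nu\in u^\perp$ of the following equations:

- $\langle q,\nu\rangle=0$, for $q$ in a fixed orthonormal basis of $u^\perp$ made of eigenvectors of $P$, with the prior precisions as weights;
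- $\langle a,\nu\rangle=\bar Y_a$, for each action $a\ne\epsilon u$ played so far, where $\bar Y_a$ is its average reward and the weight is its number of plays.

We use a classical identity of Jacobi, which follows from Cramer's rule and the Cauchy–Binet formula. For a system $M\nu=y$ of full column rank with positive weights $w_i$, the weighted least-squares solution is
$$\frac{\sum_Jw_J\det(M_J)^2\,M_J^{-1}y_J}{\sum_Jw_J\det(M_J)^2},\qquad w_J=\prod_{i\in J}w_i,$$
where $J$ ranges over the nonsingular square subsystems.

Our rows come from a finite list that does not depend on $\epsilon$, $\sigma$ or $T$. Hence $|\mu_t^\perp|\le C\max_a|\bar Y_a|$, whatever the weights are. By the strong law of large numbers, the running averages of each noise sequence are almost surely bounded. So there are a constant $B_0$ and an event $\mathcal E_1$ of probability at least $1/2$ on which $|\mu_t^\perp|\le B_0$ for all $t$. The event depends only on the noise sequences of the actions other than $\epsilon u$.

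*The part along $u$.* Put $B=\sqrt{2m}\,(B_0+1)$ and
$$\mathcal E_2=\Big\{\epsilon W_\ell\le-(5B+6),\quad\max_{\ell\le j\le2\ell}\epsilon(W_j-W_\ell)\le2\Big\}.$$
We have $1\le\ell\epsilon^2\le2$. Independence of increments and Kolmogorov's inequality give $\mathbb P(\mathcal E_2)\ge\frac12\Phi(-5B-6)$, where $\Phi$ is the standard normal distribution function.

On $\mathcal E_2$, for $\ell\le j\le2\ell$, the numerator of $s_j$ is at most $4-(5B+4)=-5B$ and the denominator is at most $5$. Hence $s_j\le-B$.

The first $m$ coordinates of $u$ are at least $1/\sqrt{2m}$. On $\mathcal E_1\cap\mathcal E_2$, a round is therefore pessimistic whenever the number of earlier plays of $\epsilon u$ lies in $[\ell,2\ell]$. In particular $N\ge2\ell$ implies $N'\ge\ell$. The two events are independent, so we may take $p_0=\frac14\Phi(-5B-6)$. ∎

### A.3 Proof of Lemma 3

By Lemma 2, at least one of the following holds:
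$$\text{(i)}\quad\mathbb P(N<2\ell)\ge p_0/2,\qquad\qquad\text{(ii)}\quad\mathbb EN'\ge p_0\ell/2.$$
Both choices of $\epsilon$ below satisfy $\eta\le1/2$ and $2\ell\le T/2$ for large $T$. Under (i), the regret is then at least $p_0\epsilon T/16$.

If $m=d$, take $\epsilon=c_0T^{-1/(d+1)}$, where $(48\sqrt d)^{d-1}c_0^{d+1}<p_0/2$. Lemma 1 gives
$$\mathbb EN'\le T(2\eta)^{d-1}<p_0\epsilon^{-2}/2.$$
This excludes (ii), so the regret is at least $cT^{d/(d+1)}$.

If $m<d$, take $\epsilon=T^{-1/(m+2)}$. Under (i), the regret is at least $cT^{(m+1)/(m+2)}$. Under (ii), Lemma 1 shows that the expected number of costly plays is at least
$$\frac{\mathbb EN'}{2(2\eta)^{m-1}}\ge c\,\epsilon^{-(m+1)}=c\,T^{(m+1)/(m+2)}.$$
Each of them has regret at least $\kappa/2$. ∎

### A.4 Other Sampling Distributions

Lemma 1 uses the independence of the blocks and three properties of each $X_i$: it has no atom at $0$, its mass on $(0,\infty)$ is at most $1/2$, and it has a nonincreasing density there. Every law that is symmetric and unimodal about a negative center has these properties.

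Suppose the center is only known to lie within a fixed distance $B_1$ of $\mu_t$. Call a round pessimistic when the first $m$ coordinates of $\mu_t$ are below $-B_1$, and replace $B_0$ by $B_0+B_1$ in the definition of $B$. The proof is otherwise unchanged, and the constants now depend on $B_1$.

## B Proof of Theorem 2

We use two results of Abbasi-Yadkori et al. (2011, Lemma 11 and Theorem 2), applied to the vectors $\Sigma_1^{1/2}A_t$. For any policy,
$$\sum_{t\le T}\|A_t\|_{\Sigma_t}^2\le\Gamma_T:=2d\log(1+T/d).\tag{2}$$
For any policy and any $\theta^*$, with probability at least $1-1/T$, simultaneously for all $t\le T$,
$$\|\theta^*-\mu_t\|_{\Sigma_t^{-1}}\le\|\theta^*-\mu_1\|_{\Sigma_1^{-1}}+\sqrt{2\log T+\Gamma_T/2}.\tag{3}$$

Set
$$\beta=\sqrt d+2\sqrt{\log T}+\sqrt{2\log T+\Gamma_T/2},\qquad\epsilon=\beta\,T^{-1/(n+1)}.$$
Fix a round and drop the index $t$. Let $h$ maximize $f(\mu+h)$ subject to $\|h\|_{\Sigma^{-1}}\le\beta$, and let $\Delta=f(\mu+h)-f(\mu)$. Since $f$ is $1$-Lipschitz and $\Sigma\preceq I$, we have $0\le\Delta\le|h|\le\beta$.

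Write $h=h^{(1)}+\dots+h^{(m)}$, with $h^{(i)}$ supported on block $i$. The *wide covariance* is
$$D'=\begin{cases}\sum_{i\le m}h^{(i)}h^{(i)\top}&\text{if }m<d,\\ \beta^2I&\text{if }m=d.\end{cases}$$
Let $A'$ be the action selected by a sample from $N(\mu,D')$, and let $a_0$ be the action selected by $\mu$. The cost and the information of a wide sample are
$$G=\mathbb E_t\big[f(\mu)-\langle A',\mu\rangle\big],\qquad J'=\mathbb E_t\langle A',h\rangle^2.$$

**The rule** uses $D'$ with probability $p=\epsilon/\max\{\epsilon,G\}$, and the zero matrix otherwise. Its action $A$ satisfies
$$\mathbb E_t\big[f(\mu)-\langle A,\mu\rangle\big]=pG\le\epsilon,\qquad J:=\mathbb E_t\langle A,h\rangle^2=(1-p)\langle a_0,h\rangle^2+pJ'.\tag{4}$$

The analysis has two steps.

- Lemma 4 identifies a cone of samples that select an informative action.
- Lemma 5 compares the probability of that cone with the cost of a wide sample.

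**Lemma 4.** *Let $\theta=r\mu+sh+\zeta$, where $s>0$, $0\le r\le s$ and $|\zeta|\le s\Delta/4$. Every maximizer $a$ of $\langle\cdot,\theta\rangle$ satisfies $\langle a,h\rangle\ge\Delta/2$.*

**Lemma 5.** *If $|\mu|\le3\beta$ and $\Delta\ge\epsilon$, then $J\ge c\,\epsilon\Delta^n/\beta^{n-1}$.*

### B.1 Proof of Lemma 4

Let $a^+$ be a maximizer for $\mu+h$. Then $\langle a^+,\mu+h\rangle=f(\mu)+\Delta$, which implies $\langle a^+,h\rangle\ge\Delta$. Hence
$$\langle a^+,r\mu+sh\rangle=r\langle a^+,\mu+h\rangle+(s-r)\langle a^+,h\rangle\ge rf(\mu)+s\Delta.$$
For a maximizer $a$ we obtain
$$rf(\mu)+s\langle a,h\rangle+|\zeta|\ \ge\ \langle a,\theta\rangle\ \ge\ \langle a^+,\theta\rangle\ \ge\ rf(\mu)+s\Delta-|\zeta|.$$
Rearranging gives the claim. ∎

### B.2 Proof of Lemma 5

Since $\epsilon\le\Delta$, we have $J\ge pJ'\ge\epsilon J'/(\Delta+G)$. It is therefore enough to show
$$J'\ge c\,\Delta^n(\Delta+G)/\beta^{n-1}.\tag{5}$$
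We do so in all cases but one, where we bound $J$ directly. Note that $\Delta+G\le\beta+2|\mu|\le7\beta$.

**The case $m<d$.** A wide sample is $\mu+\sum_ig_ih^{(i)}$, with independent standard normal $g_i$. Consider the event that $g_1\in[1,2]$ and $|g_i-g_1|\le\Delta/(4\beta)$ for all $i$. Its probability is at least $c(\Delta/\beta)^{m-1}$.

The $h^{(i)}$ are orthogonal, so on this event $\zeta=\sum_i(g_i-g_1)h^{(i)}$ has norm at most $\Delta/4$. Lemma 4 with $r=1$ and $s=g_1$ gives $J'\ge c\Delta^{m+1}/\beta^{m-1}$. As $n=m+1$ and $\Delta+G\le7\beta$, this proves (5).

**The case $m=d$.** Put $\hat h=h/|h|$ and $\delta=\Delta/|h|$, so that $\Delta/\beta\le\delta\le1$. Write $\mu=b\hat h+w$ with $w\perp h$. Then $|b|,|w|\le3\beta$. Consider the set
$$\mathcal C=\big\{y\hat h+rw+\zeta:\ y\in[4\beta,5\beta],\ r\in[0,1],\ \zeta\perp h,\ |\zeta|\le\beta\delta/4\big\}.$$
Each of its points equals $r\mu+sh+\zeta$ with $s=(y-rb)/|h|\ge\beta/|h|\ge1$. Thus $r\le s$ and $|\zeta|\le s\Delta/4$, and Lemma 4 applies throughout $\mathcal C$.

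The cross-section of $\mathcal C$ in $h^\perp$ is the $\beta\delta/4$-neighborhood of a segment of length $|w|$. So the volume of $\mathcal C$ is at least $c\beta(\beta\delta)^{d-2}(\beta\delta+|w|)$. The set lies within distance $12\beta$ of $\mu$, where the density of $N(\mu,\beta^2I)$ is at least $c\beta^{-d}$. Therefore
$$J'\ \ge\ c\,\Delta^2\delta^{d-2}\,\frac{\beta\delta+|w|}\beta\ \ge\ c\,\frac{\Delta^d(\beta\delta+|w|)}{\beta^{d-1}}.$$
There are three possibilities.

- If $|\langle a_0,h\rangle|>\Delta$, then (4) gives $J\ge\min\{\Delta^2,J'\}$. Since $\Delta\le\beta\delta\le\beta$, both terms are at least $c\Delta^{d+1}/\beta^{d-1}$. The lemma follows from $\Delta\ge\epsilon$.

- If $J'>\Delta^2$, then $J'\ge\Delta^d/\beta^{d-2}$, and (5) follows from $\Delta+G\le7\beta$.

- Otherwise $|\langle a_0,\hat h\rangle|\le\delta$ and $\mathbb E_t|\langle A',\hat h\rangle|\le\delta$. Then
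$$G=\mathbb E_t\langle a_0-A',\,b\hat h+w\rangle\le6\beta\delta+2|w|.$$
So $\Delta+G\le7(\beta\delta+|w|)$, and the bound on $J'$ gives (5). ∎

### B.3 The Regret Bound

Let $\theta^*$ satisfy the condition of the theorem, so that $|\theta^*|\le2\beta$. Call round $t$ *good* if $\|\theta^*-\mu_t\|_{\Sigma_t^{-1}}\le\beta$. For fixed $\theta^*$, this is determined by the earlier rounds. By (3), the rounds that are not good contribute at most $4\beta$ to the regret.

In a good round, $|\mu_t|\le3\beta$ and
$$f_t(\theta^*)-\langle A_t,\theta^*\rangle\le\Delta_t+\big(f_t(\mu_t)-\langle A_t,\mu_t\rangle\big)+\beta\|A_t\|_{\Sigma_t}.$$
Lemma 5 gives $\Delta_t\le\epsilon+C\beta^{n-1}\epsilon^{-n}J_t$, and Cauchy–Schwarz gives $J_t\le\beta^2\,\mathbb E_t\|A_t\|_{\Sigma_t}^2$. Summing with (2) and (4),
$$\mathrm{Regret}(T,\theta^*)\le2\epsilon T+C\beta^{n+1}\epsilon^{-n}\Gamma_T+\beta\sqrt{T\Gamma_T}+4\beta\le C\,T^{n/(n+1)}\log^{3/2}T.$$

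Under the prior, Gaussian concentration shows that the condition on $\theta^*$ fails with probability at most $T^{-2}$. The regret is always at most $2T|\theta^*|$, and $\mathbb E|\theta^*|^2\le d+1$. By Cauchy–Schwarz, this event adds at most $2\sqrt{d+1}$ to the Bayesian regret. ∎

## C The Diagonal Gaussian That Minimizes the $\alpha$-Divergence

Let $\Pi=N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I$, and let $Q=N(\nu,\Psi)$ with $\Psi$ diagonal and positive definite. Put $R=\alpha\Psi+(1-\alpha)\Sigma$. For $\alpha\notin\{0,1\}$, the integral in $D_\alpha(\Pi,Q)$ is finite exactly when $R\succ0$, and then equals
$$\Big(\frac{(\det\Sigma)^{1-\alpha}(\det\Psi)^\alpha}{\det R}\Big)^{1/2}\exp\Big(-\frac{\alpha(1-\alpha)}2\|\mu-\nu\|_{R^{-1}}^2\Big).$$
The optimal mean is $\nu=\mu$. The divergence tends to its supremum as $\Psi$ leaves every compact subset of its domain, so a minimizer exists. Differentiating in $\Psi_{ii}$ gives
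$$R\succ0,\qquad\Psi_{ii}\,(R^{-1})_{ii}=1\quad(i=1,\dots,d).\tag{6}$$
At $\alpha=0$, (6) is the usual mean-field solution. At $\alpha=1$ the minimizer is $\Psi_{ii}=\Sigma_{ii}$. We use only these conditions.

Let $S=\Psi^{-1/2}\Sigma\Psi^{-1/2}$, with eigenvalues $s_j>0$. For $\alpha\ne1$, condition (6) says that $K=(\alpha I+(1-\alpha)S)^{-1}$ is positive definite with unit diagonal. Its eigenvalues therefore satisfy
$$k_j=\frac1{\alpha+(1-\alpha)s_j}\in(0,d),\qquad\sum_jk_j=d.\tag{7}$$

**Lemma 6.**

*(a) $\Psi_{ii}\le\Sigma_{ii}$ if $\alpha\le1$, and $\Psi_{ii}\ge\Sigma_{ii}$ if $\alpha\ge1$.*

*(b) If $\alpha<1/d$, then $\Psi\preceq C\Sigma$.*

*(c) If $\alpha=1/d$, then $\|a\|_\Psi^2\le2d\,\|a\|_\Sigma$ whenever $|a|\le1$.*

*(d) If $\alpha>1-1/d$, then $c\Sigma\preceq\Psi\preceq dI$.*

**Lemma 7.** *Let $u=(1,\dots,1)/\sqrt d$ and $\psi=\max_i\Psi_{ii}$.*

*(a) If $\alpha>1/d$ and $\Sigma\succeq I-uu^\top$, then $\psi\ge c$.*

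*(b) Let $\alpha\le1-1/d$ and $\tau\ge1$. If $\Sigma u=u$ and the other eigenvalues of $\Sigma$ are at most $1/\tau$, then $\psi\le C/\sqrt\tau$.*

### C.1 Proof of Lemma 6

(a) For $\alpha\ne1$, the inequality $(R^{-1})_{ii}\ge1/R_{ii}$ and (6) give $\Psi_{ii}\le\alpha\Psi_{ii}+(1-\alpha)\Sigma_{ii}$. Both claims follow.

(b) Since $k_j<d$, we have $s_j>(1/d-\alpha)/(1-\alpha)>0$ for all $j$.

(c) Write the largest eigenvalue of $K$ as $d(1-\gamma)$, with $\gamma\in(0,1)$ and unit eigenvector $z$. By (7), the other eigenvalues are at most $d\gamma$, and $s_j\ge1/k_j-1/d$ for all $j$. In particular $s_j\ge\gamma/d$, so
$$\Psi\preceq(d/\gamma)\,\Sigma.$$

We claim that also $\Psi\preceq4d\gamma I$. If $\gamma\ge1/4$, this follows from (a). If $\gamma<1/4$, then $K_{ii}=1$ gives $z_i^2\le1/(d(1-\gamma))\le2/3$. On $z^\perp$, the eigenvalues of $S$ are at least $(1-\gamma)/(d\gamma)\ge3/(4d\gamma)$. Hence $S_{ii}\ge1/(4d\gamma)$, and $\Psi_{ii}=\Sigma_{ii}/S_{ii}\le4d\gamma$.

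Multiplying the two bounds gives $\|a\|_\Psi^4\le4d^2\|a\|_\Sigma^2$.

(d) For the lower bound we must bound each $s_j$ from above.

- If $1-1/d<\alpha<1$, every $k_j$ is below $1/\alpha$. By (7), every $k_j$ then exceeds $d-(d-1)/\alpha>0$, which bounds $s_j$.
- If $\alpha=1$, then $\operatorname{tr}S=d$.
- If $\alpha>1$, then $k_j>0$ gives $s_j<\alpha/(\alpha-1)$.

The upper bound follows from (a) when $\alpha\le1$. When $\alpha>1$,
$$k_j-\frac1\alpha=\frac{\alpha-1}\alpha s_jk_j\le\frac{\alpha-1}\alpha\,d\,s_j.$$
Thus $K-I/\alpha\preceq\frac{\alpha-1}\alpha\,dS$. The diagonal entries give $S_{ii}\ge1/d$, so $\Psi_{ii}\le d$. ∎

### C.2 Proof of Lemma 7

(a) If $\alpha\ge1$, Lemma 6(a) gives $\psi\ge1-1/d$. Let $1/d<\alpha<1$. The matrix $S$ has the same eigenvalues as $\Sigma^{1/2}\Psi^{-1}\Sigma^{1/2}\succeq\Sigma/\psi$. So at least $d-1$ of them are at least $1/\psi$. By (7),
$$d\le\frac1\alpha+\frac{(d-1)\psi}{1-\alpha}.$$
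Since $1/\alpha<d$, this bounds $\psi$ from below.

(b) If $\alpha\le0$, then $R\preceq(1-\alpha)\Sigma$. Since $(\Sigma^{-1})_{ii}\ge\tau(1-1/d)$, condition (6) gives $\Psi_{ii}\le2(1-\alpha)/\tau$.

Let $0<\alpha\le1-1/d$. We have $\Sigma\preceq uu^\top+I/\tau$, and hence
$$R\preceq\operatorname{diag}(E_1,\dots,E_d)+(1-\alpha)uu^\top,\qquad E_j=\alpha\Psi_{jj}+\frac{1-\alpha}\tau.$$
Choose $i$ with $\Psi_{ii}=\psi$, so that $E_i$ is the largest of the $E_j$. Put $y=E_i/(1-\alpha)$. By (6) and the Sherman–Morrison formula,
$$\alpha+\frac{1-\alpha}{\tau\psi}=E_i(R^{-1})_{ii}\ \ge\ 1-\frac{(1-\alpha)/(dE_i)}{1+\sum_j(1-\alpha)/(dE_j)}\ \ge\ 1-\frac1{d(1+y)}.$$
Because $\alpha\le1-1/d$, this implies
$$\frac1{\tau\psi}\ge\frac y{d(1+y)}\ge\frac{\alpha\psi}{2d}.$$
The last step uses $y\ge\alpha\psi$, together with $\psi\le1$ from Lemma 6(a). Thus $\psi^2\le2d/(\alpha\tau)$. ∎

## D Proof of Theorem 3

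**Statement 1.** The two actions give the same information. Whatever is played,
$$\Sigma_t=I-uu^\top+uu^\top/t,$$
and $M_t:=\langle\mu_t,u\rangle$ has law $N(0,1-1/t)$. By Lemma 7(a), the conditional variance of $\langle\hat\theta_t,u\rangle$ is $\lambda\operatorname{tr}\Psi_t/d\ge c_1^2$, for a constant $c_1>0$.

The learner loses $2|M_t|$ when this sample has the opposite sign to $M_t$. So round $t$ contributes at least
$$\mathbb E\big[2|M_t|\,\Phi(-|M_t|/c_1)\big]$$
to $\mathrm{Over}(T)$. For $t\ge2$ the variance of $M_t$ lies in $[1/2,1]$, so this is bounded below by a positive constant.

**Statement 2.** Convexity gives $f_t(\mu_t)\le\mathbb E_tf_t(\hat\theta_t)=\mathbb E_t\langle A_t,\hat\theta_t\rangle$. By Cauchy–Schwarz,
$$\mathbb E\big[f_t(\mu_t)-\langle A_t,\mu_t\rangle\big]\le\mathbb E\langle A_t,\hat\theta_t-\mu_t\rangle\le\sqrt{\lambda d\ \mathbb E\|A_t\|_{\Psi_t}^2}.\tag{8}$$
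Let $x_t=\mathbb E\|A_t\|_{\Sigma_t}^2$, so that $\sum_tx_t\le\Gamma_T$ by (2).

If $\alpha<1/d$, Lemma 6(b) bounds (8) by $Cx_t^{1/2}$, and the sum is at most $C\sqrt{T\Gamma_T}$. If $\alpha=1/d$, Lemma 6(c) bounds (8) by $Cx_t^{1/4}$, and the sum is at most $CT^{3/4}\Gamma_T^{1/4}$. ∎

## E Proof of Theorem 4 and Corollary 2

### E.1 Proof of Statement 1

Let $\mathcal F_t$ be the event that the first action was played in every round before $t$. On this event all past actions are orthogonal to $u$, so the posterior of $\langle\theta^*,u\rangle$ is still $N(-1,1)$. Moreover $\Sigma_t$ satisfies the hypothesis of Lemma 7(b) with
$$\tau=1+\tfrac12\lfloor(t-1)/(d-1)\rfloor.$$
So $\langle\hat\theta_t,u\rangle$ has conditional mean $-1$ and variance at most $C/\sqrt t$.

The second action is played only if $\langle\hat\theta_t,u\rangle\ge0$. On $\mathcal F_t$ this has conditional probability at most $\frac12e^{-c\sqrt t}$. Hence
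$$\mathbb P\Big(\bigcap_t\mathcal F_t\Big)\ge\prod_{t\ge1}\big(1-\tfrac12e^{-c\sqrt t}\big)>0.$$
On $\mathcal F_t$, with $\xi$ standard normal,
$$\mathbb E_tf_t(\theta^*)-f_t(\mu_t)=\frac{\mathbb E(\xi-1)_+}{\sqrt2}>0.$$
Outside $\mathcal F_t$ the left side is nonnegative. Therefore $\mathrm{Under}(T)\ge cT$. ∎

### E.2 Proof of Statement 2

Let $w_t=\max_{a\in\mathcal A_t}\|a\|_{\Sigma_t}\le1$. Since $\mathbb E_t\|\theta^*-\mu_t\|_{\Sigma_t^{-1}}\le\sqrt d$,
$$\mathrm{Under}(T)\le\sqrt d\,\sum_{t\le T}\mathbb Ew_t.\tag{9}$$

Fix $\omega,B>0$ and consider a round with $w_t\ge\omega$ and $|\mu_t|\le B$. Let $a$ attain $w_t$, and put $h=\Sigma_ta/w_t$. Then $\langle a,h\rangle=w_t$ and $hh^\top\preceq\Sigma_t$. By Lemma 6(d), $\lambda\Psi_t\succeq c_1^2hh^\top$ for a constant $c_1>0$. We can thus write
$$\hat\theta_t=\mu_t+c_1\xi h+\zeta,$$
where $\xi$ is standard normal and $\zeta$ is an independent centered Gaussian with $\mathbb E_t|\zeta|^2\le\lambda d^2$.

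When $\xi>0$, comparing $A_t$ with $a$ gives
$$\|A_t\|_{\Sigma_t}\ge\langle A_t,h\rangle\ge w_t-\frac{2|\mu_t+\zeta|}{c_1\xi}.$$
The right side is at least $\omega/2$ if $|\zeta|\le d\sqrt{2\lambda}$ and $\xi\ge4(B+d\sqrt{2\lambda})/(c_1\omega)$. These events are independent, and the first has probability at least $1/2$. So in such a round $\mathbb E_t\|A_t\|_{\Sigma_t}^2\ge c(\omega,B)>0$.

We also have $\mathbb E|\mu_t|^2\le\mathbb E|\theta^*|^2\le d+1$. Markov's inequality and (2) now give
$$\frac1T\sum_{t\le T}\mathbb Ew_t\le\omega+\frac{d+1}{B^2}+\frac{\Gamma_T}{c(\omega,B)\,T}.$$
Let $T\to\infty$, then $\omega\to0$ and $B\to\infty$, and apply (9). ∎

### E.3 Proof of Corollary 2

If $\alpha>1/2$, then $\alpha>1/d$ and Theorem 3 applies.

If $\alpha\le1/2$, take the instance of Theorem 4 in dimension $2$, where $q_t$ is constant. Add $d-2$ coordinates with independent $N(0,1)$ priors, on which both actions vanish. Then $R$ is block diagonal, so the first two equations of (6) are those of the two-dimensional problem. The proof in Appendix E.1 applies unchanged. ∎

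## F Proof of Theorem 5

**Statement 1.** Forced exploration ensures that $\mathbb E_t\|A_t\|_{\Sigma_t}^2\ge(p/L)\,w_t^2$. By (2), (9) and Cauchy–Schwarz,
$$\mathrm{Under}(T)\le\sqrt{dLT\Gamma_T/p}=\tilde O(\sqrt L\,T^{2/3}).$$
The forced rounds add at most $2p\sum_t\mathbb E|\mu_t|\le2pT\sqrt{d+1}$ to $\mathrm{Over}(T)$.

Let $\tilde A_t$ be the action proposed by the $\alpha$-rule. Inequality (8) holds for $\tilde A_t$. Since $p\le1/2$, we have $\mathbb E\|\tilde A_t\|_{\Sigma_t}^2\le2\,\mathbb E\|A_t\|_{\Sigma_t}^2$. As in Appendix D, the remaining rounds therefore add $\tilde O(\sqrt T)$ if $\alpha<1/d$, and $\tilde O(T^{3/4})$ if $\alpha=1/d$.

**Statement 2.** On the instance of Theorem 3, neither $\Sigma_t$ nor the law of $M_t$ depends on the policy. A uniformly random action has the wrong sign with probability $1/2\ge\Phi(-|M_t|/c_1)$. The per-round lower bound of Appendix D thus holds for every $p$. ∎
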